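\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Proj}{\operatorname{Proj}_{\mathcal Z}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Round-optimal Algorithm for Federated Minimax Learning\\ with General Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds a server and $m$ agents need to solve a
strongly-convex-strongly-concave minimax problem. The FedGDA-GT method of Sun and Wei is guaranteed to
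succeed in $\mathcal O((L/\mu)^2\log(1/\epsilon))$ rounds. Later methods use
$\mathcal O((1+\delta/\mu)\log(1/\epsilon))$ rounds, where $\delta\le 2L$ measures how much the local
Hessians differ from the global one. These bounds charge a difference in curvature as much as a
difference in the coupling of the two players. We show that only the coupling has to be charged
linearly. Let $\delta_x,\delta_y,\delta_{xy}$ be the similarity constants of the three Hessian blocks and
let $\mu_x,\mu_y$ be the moduli of the global objective. We propose Federated Anchored Gradient Tracking
(FedAGT), a deterministic method that reduces the duality gap by a factor $\epsilon$ in
\[
\mathcal O\Big(\Big(1+\sqrt{\delta_x/\mu_x}+\sqrt{\delta_y/\mu_y}
+\delta_{xy}/\sqrt{\mu_x\mu_y}\Big)\log(1/\epsilon)\Big)
\]
rounds. The coupling may be nonlinear, constraints are allowed, and no smoothness constant enters the
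bound. In each round an agent exchanges $\mathcal O(m)$ vectors. A second version exchanges
$\mathcal O(1)$ vectors and loses a polylogarithmic factor that does not depend on $\epsilon$. Finally, we
give a matching lower bound for span methods with unlimited local computation and messages of any length.
\end{abstract}

\section{Introduction}

Many learning tasks are games between a minimizing and a maximizing player. Examples include generative
adversarial networks \cite{GAN}, adversarial training \cite{Madry} and agnostic federated learning
\cite{Mohri}. When the data are spread over agents that talk to a server, communication usually costs much
more than local computation. The number of communication rounds is then the main measure of efficiency.

Local updates save rounds, but they pull each agent toward its own solution. Sun and Wei \cite{SunWei}
removed this bias by gradient tracking. Their main result (Theorem 1 there) says that FedGDA-GT converges
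linearly to the exact solution when the local objectives are $L$-smooth and
$\mu$-strongly-convex-strongly-concave. With the best stepsize, their proof gives
$\mathcal O(\kappa^2\log(1/\epsilon))$ rounds, where $\kappa=L/\mu$. Other methods replace $\kappa^2$ by
$\kappa$ \cite{ProxSkipVIP}, or by $1+\delta/\mu$ when the local Hessians are within $\delta$ of the global
one \cite{BSRG,Sliding}.

The last bound is optimal in terms of the two numbers $\delta$ and $\mu$ \cite{BSRG}. However,
minimization needs only $\sqrt{\delta/\mu}$ in place of $\delta/\mu$ \cite{AS,Sliding}. One may therefore
hope that, in a game, only the heterogeneity of the \emph{coupling} has to be paid for linearly. This is
not automatic: the analogous statement for centralized gradient complexity is true for bilinear coupling
and false for general coupling \cite{Podlipnova}.

In this work, we prove the statement for communication rounds, with general coupling. The optimal number
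of rounds is of order $\chi\log(1/\epsilon)$, where
\begin{equation}\label{eq:chi}
\chi:=1+\sqrt{\frac{\delta_x}{\mu_x}}+\sqrt{\frac{\delta_y}{\mu_y}}+\frac{\delta_{xy}}{\sqrt{\mu_x\mu_y}} .
\end{equation}
Table \ref{tab} compares this with earlier bounds. For example, let $\mu_x=\mu_y=1$,
$\delta_x=\delta_y=D$ and $\delta_{xy}=\sqrt D$, with $L$ arbitrarily large. The best earlier bound known to
us is of order $D\log(1/\epsilon)$, while ours is of order $\sqrt D\log(1/\epsilon)$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Rounds, divided by $\log(1/\epsilon)$\\
\midrule
FedGDA-GT \cite{SunWei} & $\kappa^2$\\
ProxSkip-GDA-FL \cite{ProxSkipVIP} & $\kappa$\\
Similarity methods \cite{BSRG,Sliding,SVOGS}, after rescaling &
$1+\delta_x/\mu_x+\delta_y/\mu_y+\delta_{xy}/\sqrt{\mu_x\mu_y}$\\
\midrule
FedAGT, $\mathcal O(m)$ vectors per message (Theorem \ref{thm:main}) & $\chi$\\
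FedAGT, $\mathcal O(1)$ vectors per message (Theorem \ref{thm:main}) & $\chi\log^{3/2}(2\chi)$\\
Lower bound for span methods (Theorem \ref{thm:lower}) & $\chi$\\
\bottomrule
\end{tabular}
\caption{Orders of round complexity for small $\epsilon$.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Centralized minimax learning}
Let $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$ and $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$ be the blockwise
condition numbers. The gradient lower bound $\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}$ of \cite{ZHZ} is
attained for bilinear coupling \cite{KGR}. Square-root dependence is also available for separable convex
terms that come with their own oracles \cite{Borodich}. For general coupling, Podlipnova et al.\
\cite{Podlipnova} recently showed that an extra term $(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}$ is
necessary, so that the rescaled bound of \cite{WangLi} is tight up to logarithms. We assume no separable
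structure, and yet no such term appears in \eqref{eq:chi}.

\paragraph{Distributed and federated minimax learning}
Local SGDA \cite{Deng} converges sublinearly and FedGDA-GT \cite{SunWei} linearly. The bound of
\cite{ProxSkipVIP} is stated through a cocoercivity constant. After rescaling, it can be specialized to an
expression like \eqref{eq:chi} with \emph{smoothness} constants in place of similarity constants, so it
does not improve when the agents are similar. The closest work is that of Beznosikov et al.\ \cite{BSRG},
who proved matching bounds of order $(1+\delta/\mu)\log(1/\epsilon)$ and proposed the asymmetric case as a
direction for further work. Local computation and communication volume were then reduced in
\cite{Sliding,Pillars,SVOGS}. The paper \cite{LRS} treats a different model, in which the two players sit
on different machines.

\paragraph{Techniques that we borrow}
The gradient correction goes back to DANE \cite{DANE} and is the basis of \cite{SunWei}. Our inner loop
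uses Nesterov acceleration in the form of \cite{AT}, which was combined with monotone operators in
\cite{CLO}. Accelerated methods for minimization under similarity appear in \cite{Sliding,SDANE}. The
stopping rule for local work is that of \cite{SS}. Our first phase is the accumulative regularization of
\cite{LOZ}; see also \cite{AllenZhu}. Our outer averaging is in the spirit of fictitious play
\cite{Robinson}. The lower bound adapts the chains of \cite{AS,BSRG}. To our knowledge, the new ingredients
are the mixed tracking in Proposition \ref{prop:track}, the disagreement bound in Lemma
\ref{lem:disagree}, and their use with the payoff against the current iterate as a regularizer.

\subsection{Our Contributions.}
This paper contributes the following: (1) An accelerated tracking routine, and an inequality that controls
disagreement between agents through convexity [see Section \ref{sec:track}]; (2) An algorithm that needs
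$\mathcal O(\chi\log(1/\epsilon))$ rounds under assumptions weaker than those of \cite{SunWei}, together
with a short-message version and a bound on local work [see Section \ref{sec:alg}]; (3) A lower bound showing
that the order $\chi\log(1/\epsilon)$ is optimal for span methods [see Section \ref{sec:lower}].

\textbf{Notations.} Norms are Euclidean, $z=(x,y)$, and $z_x,z_y$ denote the two blocks of $z$. We write
$\avg_i$ for $\frac1m\sum_{i=1}^m$. Dropping the agent index of a function means averaging, as in
$g=\avg_i g_i$. For a tuple $\mathbf u=(u_1,\dots,u_m)$ we put
\[
\bar u=\avg_i u_i,\qquad w_i=u_i-\bar u,\qquad W=W(\mathbf u)=\avg_i\|w_i\|^2 .
\]

\section{Problem Setup}

The agents jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Big\{f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y)\Big\}.
\end{equation}
Here $\mathcal X$ and $\mathcal Y$ are nonempty closed convex subsets of Euclidean spaces and
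$\Z=\mathcal X\times\mathcal Y$. The function $f_i$ is known only to agent $i$ and is continuously
differentiable on a neighborhood of $\Z$. In one \emph{round}, the server sends a message to every agent,
and every agent computes locally and replies.

\begin{definition}
For $u,z\in\Z$, let $\Phi_i(u,z)=f_i(u_x,z_y)-f_i(z_x,u_y)$. The duality gap of $u$ is
$\Gap(u)=\sup_{z\in\Z}\Phi(u,z)$.
\end{definition}

We also write $F_i=(\nabla_xf_i,-\nabla_yf_i)$. Given $z^0\in\Z$, the goal is to find $z\in\Z$ with
$\Gap(z)\le\epsilon\Gap(z^0)$.

\section{FedAGT: A round-optimal algorithm for federated minimax learning}

We work under two assumptions.

\begin{assumption}[Convexity and concavity]\label{as:cc}
Each $f_i$ is convex-concave on $\Z$. The average $f$ is $\mu_x$-strongly convex in $x$ and
$\mu_y$-strongly concave in $y$ on $\Z$, with $\mu_x,\mu_y>0$.
\end{assumption}

\begin{assumption}[Blockwise similarity]\label{as:sim}
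For every $i$ and all $z=(x,y)$ and $z'=(x',y')$ in $\Z$,
\begin{align*}
\|\nabla_x(f_i-f)(z)-\nabla_x(f_i-f)(z')\|&\le\delta_x\|x-x'\|+\delta_{xy}\|y-y'\|,\\
\|\nabla_y(f_i-f)(z)-\nabla_y(f_i-f)(z')\|&\le\delta_{xy}\|x-x'\|+\delta_y\|y-y'\|.
\end{align*}
\end{assumption}

The setting of \cite{BSRG} has three equal constants. If every $f_i$ is $L$-smooth, as in \cite{SunWei},
Assumption \ref{as:sim} holds with all constants equal to $2L$, however heterogeneous the agents are. Under
Assumption \ref{as:cc}, problem \eqref{eq:problem} has a unique saddle point $z^*=(x^*,y^*)$. The supremum
defining $\Gap(u)$ is attained at a unique best response $\br(u)$.

From now on we use the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$, unless stated otherwise. This
makes both moduli equal to one and leaves the gap unchanged. We set
\[
a=\max\{1,\ \delta_x/\mu_x,\ \delta_y/\mu_y\},\qquad c=\delta_{xy}/\sqrt{\mu_x\mu_y},
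\qquad\text{so that}\quad \sqrt a+c\le\chi .
\]

\begin{lemma}\label{lem:basic}
Under Assumptions \ref{as:cc} and \ref{as:sim}, the following hold for $u,z\in\Z$.
\begin{enumerate}
\item[(i)] $\Phi_i(u,z)=-\Phi_i(z,u)$ and $\Phi_i(u,z)\le\ip{F_i(u)}{u-z}$. The function $\Phi_i(\cdot,z)$ is
convex and $\Phi(\cdot,z)$ is $1$-strongly convex.
\item[(ii)] $\nabla_u(\Phi_i-\Phi)(u,z)$ is $a$-Lipschitz in $u$ and $c$-Lipschitz in $z$.
\item[(iii)] Each of $\|u-z^*\|^2$, $\|\br(u)-z^*\|^2$ and $\|\br(u)-u\|^2$ is at most $2\Gap(u)$.
\end{enumerate}
\end{lemma}

All proofs are in the appendices.

\subsection{Analysis on accelerated tracking}\label{sec:track}

We first describe the inner routine. Agent $j$ holds a continuously differentiable convex function $q_j$
and a continuous monotone operator $M_j$ on $\Z$. Only the functions $q_j$ are tracked. For a mixing
parameter $s\in[0,1]$, define
\[
\pi_{ij}=\frac{1-s}{m}+s\mathbf 1_{\{i=j\}},\qquad
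q^{(i)}=\sum_j\pi_{ij}q_j=(1-s)q+sq_i,\qquad
H_s[q](\mathbf u)=\avg_i q^{(i)}(\bar u+sw_i).
\]
Thus $H_0[q]=q(\bar u)$ is the global function at the average point, and $H_1[q]=\avg_iq_i(u_i)$ is the
average of the local values.

\begin{algorithm}[h]
\caption{$\mathrm{Track}\big((q_j),(M_j),s,\alpha,A,N,\zeta^0\big)$}\label{alg:track}
\begin{algorithmic}[1]
\State Server sets $\zeta=u_1=\dots=u_m=\zeta^0$
\For{$k=1,\dots,N$}
\State $\tau=2/(k+1)$, \quad $\gamma=k/(8(\alpha+A))$
\State Server broadcasts $\zeta$ and the points $p_i=(1-\tau)(\bar u+sw_i)+\tau\zeta$, $i=1,\dots,m$
\State Each agent $j$ returns $\nabla q_j(p_i)$, $i=1,\dots,m$
\State Server sends $w_j$ and $b_j=\sum_i\pi_{ij}\big(\nabla q^{(i)}(p_i)-\nabla q_j(p_i)\big)$ to agent $j$
\State Each agent $j$ sets $T_j(\cdot)=M_j(\cdot)+\nabla q_j(\cdot)+b_j+2A(1-\tau)w_j$
\State Each agent $j$ returns a pair $(z_j,e_j)$ satisfying \eqref{eq:local}
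\State Server sets $u_j\gets(1-\tau)u_j+\tau z_j$ for all $j$, and $\zeta\gets\Proj\big(\avg_j(z_j-e_j)\big)$
\EndFor
\Ensure $\mathbf u=(u_1,\dots,u_m)$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:track}, $\Proj$ is the projection onto $\Z$. The local task is an inexact proximal
step: find $z_j\in\Z$ and a residual $e_j$ such that
\begin{equation}\label{eq:local}
\ip{\gamma T_j(z_j)+z_j-\zeta-e_j}{z-z_j}\ge0\quad\forall z\in\Z,
\qquad \|e_j\|\le\tfrac12\|z_j-\zeta\| .
\end{equation}
A solution with $e_j=0$ exists, because the operator $z\mapsto\gamma T_j(z)+z-\zeta$ is continuous and
strongly monotone. Each iteration takes two rounds. When $s=0$, all the $p_i$ equal one point $p$, so
messages contain $\mathcal O(1)$ vectors. In that case $b_j=\nabla q(p)-\nabla q_j(p)$ is the usual tracking
correction, evaluated at a slowly moving point.

\begin{proposition}\label{prop:track}
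Let $\alpha>0$, $A\ge0$ and $\zeta^0\in\Z$, and let each $\nabla(q_j-q)$ be $\alpha$-Lipschitz on $\Z$. Let
$\Psi_j(u,z)$ be convex in $u$ and satisfy $\Psi_j(u,z)\le\ip{M_j(u)}{u-z}$ on $\Z\times\Z$. Then the output of
Algorithm \ref{alg:track} lies in $\Z^m$ and satisfies
\[
\avg_j\Psi_j(u_j,z)+H_s[q](\mathbf u)-q(z)+AW(\mathbf u)\le\frac{8(\alpha+A)}{N^2}\|z-\zeta^0\|^2
\qquad\forall z\in\Z .
\]
\end{proposition}

With $M_j=F_j$, the proposition bounds $\avg_j\Phi_j(u_j,z)$, whereas the gap involves $\Phi(\bar u,z)$.
Comparing the two through similarity alone produces an error proportional to $(a+c)\sqrt W$. To absorb it we
would need $A$ of order $(a+c)^2$, which leads back to the known $a+c$ rounds. The next lemma uses convexity
to replace $a^2$ by $a$. It holds for either of two parameter choices:
\begin{equation}\label{eq:options}
\begin{aligned}
&\text{Option I:}&& s=\tfrac12,\quad\rho=8;\\
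&\text{Option II:}&& s=0,\quad\rho=4J+4,\quad J=\Big\lceil\log_2\big(1+a/\sqrt{a+c^2}\big)\Big\rceil .
\end{aligned}
\end{equation}
In both cases $\rho\ge8$.

\begin{lemma}\label{lem:disagree}
Let $\psi_1,\dots,\psi_m$ be nonnegative, convex and continuously differentiable on $\Z$, and let them all
vanish at a point $z^\circ\in\Z$. Suppose that $\psi\ge\frac12\|\cdot-z^\circ\|^2$ on $\Z$, and that each
$\nabla(\psi_i-\psi)$ is $a$-Lipschitz and vanishes at $z^\circ$. Then, for either option and every
$\mathbf u\in\Z^m$,
\[
\avg_i(\psi-\psi_i)(u_i)\le\frac\rho2\Big(H_s[\psi](\mathbf u)+H_1[\psi](\mathbf u)\Big)+(\rho a+2c^2)W(\mathbf u).
\]
\end{lemma}

\subsection{FedAGT and convergence guarantees}\label{sec:alg}

FedAGT is given in Algorithm \ref{alg:main}. Outer iteration $t$ uses the convex functions
$g_i=\Phi_i(\cdot,z^t)$, which are the payoffs against the \emph{anchor} $z^t$. The first phase nearly
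minimizes $g$. This provides the point $z^\circ$ at which Lemma \ref{lem:disagree} is applied. The second
phase runs the game with a multiple of $g$ as a regularizer. The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
S=\lceil\log_{64}(16\rho a)\rceil,\qquad \sigma_l=\frac{4^{l-1}}{12\rho},\qquad
N_l=\big\lceil32\sqrt{a/\sigma_l}\,\big\rceil,\\
\lambda=1+\rho+\rho s^2,\qquad A=2\rho a+10c^2,\qquad N=\big\lceil16\sqrt{\rho a+A}\,\big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{FedAGT}\label{alg:main}
\begin{algorithmic}[1]
\Require $z^0\in\Z$, an option in \eqref{eq:options}, and the parameters \eqref{eq:params}
\For{$t=0,1,\dots,T-1$}
\State Set $g_i=\Phi_i(\cdot,z^t)$ and $\theta^0=z^t$
\For{$l=1,\dots,S$}\Comment{first phase}
\State $g_i^l=g_i+\sum_{n=1}^{l}\frac{\sigma_n}{2}\|\cdot-\theta^{n-1}\|^2$
\State $\theta^l=$ average of the output of $\mathrm{Track}\big((g_i^l),(0),0,a,0,N_l,\theta^{l-1}\big)$
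\EndFor
\State Server collects $\nabla g_i(\theta^S)$ and forms $h_i=\nabla g_i(\theta^S)-\nabla g(\theta^S)$
\State $\mathbf u=\mathrm{Track}\big((\rho g_i),(F_i+\rho\nabla g_i-\lambda h_i),s,\rho a,A,N,z^t\big)$
\Comment{second phase}
\State $z^{t+1}=(\bar u+2\rho z^t)/(1+2\rho)$
\EndFor
\Ensure $z^T$
\end{algorithmic}
\end{algorithm}

The vectors $z^t$, $\theta^l$ and $h_i$ travel with the next message of the server.

The regularizer may look harmful, because it adds $2\rho g(z)$ to the bound on $\Phi(\bar u,z)$, and $g(z)$
can be large. But $g(z)=-\Phi(z^t,z)$. We therefore obtain a bound on $\Phi(\bar u,z)+2\rho\Phi(z^t,z)$, and
by convexity this sum is at least $(1+2\rho)\Phi(z^{t+1},z)$. This leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cc} and \ref{as:sim} hold. With either option, the iterates of Algorithm
\ref{alg:main} satisfy, in the original variables,
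\[
\frac{\mu_x}{2}\|x^t-x^*\|^2+\frac{\mu_y}{2}\|y^t-y^*\|^2\le\Gap(z^t)
\le\Big(1-\frac{1}{8\rho+3}\Big)^t\Gap(z^0),\qquad t=0,1,\dots
\]
Each outer iteration takes $\mathcal O(\sqrt{\rho a}+c)$ rounds. Hence, for $\epsilon\in(0,\frac12]$, the
method reaches $\Gap(z^T)\le\epsilon\Gap(z^0)$ within
\begin{enumerate}
\item[(I)] $\mathcal O(\chi\log(1/\epsilon))$ rounds under Option I, with $\mathcal O(m)$ vectors per message;
\item[(II)] $\mathcal O\big((J^{3/2}\sqrt a+Jc)\log(1/\epsilon)\big)$ rounds under Option II, with
$\mathcal O(1)$ vectors per message. Here $J=\mathcal O(\log(2\chi))$.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

Since $J^{3/2}\sqrt a=\mathcal O(a)$ and $Jc\le c+a/\ln2$, even Option II is never worse in order than the
earlier bound $(a+c)\log(1/\epsilon)$. The theorem also gives an improvement with a single similarity constant
$\delta$, as soon as the moduli are unbalanced. For $\mu_y\le\mu_x\le\delta$, it replaces $\delta/\mu_y$ by
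$\delta/\sqrt{\mu_x\mu_y}$.

If only the constants $L$ and $\mu$ of \cite{SunWei} are known, we take $a=c=2\kappa$. Then $J=1$, and an
outer iteration of Option II takes $\mathcal O(\kappa)$ rounds. When $\nabla f(z^*)=0$, as in their analysis,
$\Gap(z^0)\le\|\nabla f(z^0)\|^2/(2\mu)$ gives $\|z^t-z^*\|^2\le\kappa^2(66/67)^t\|z^0-z^*\|^2$.

Smoothness is needed only to bound the local work.

\begin{proposition}\label{prop:local}
Suppose in addition that each $F_i$ is $\kappa$-Lipschitz in the rescaled variables, where $\kappa\ge1$ and
$a,c\le2\kappa$. Then \eqref{eq:local} can be met by a prescribed number of local extragradient steps that
does not depend on $t$ or $\epsilon$. Over the whole run, each agent makes
$\mathcal O(\rho^2\kappa\log(2\kappa)\log(1/\epsilon))$ such steps.
\end{proposition}

Each step uses $\mathcal O(1)$ gradients of $f_i$ and projections. Tracking adds $\mathcal O(m)$ gradients per
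agent and round under Option I, and $\mathcal O(1)$ under Option II.

\section{Lower bounds on federated minimax problems}\label{sec:lower}

We use a span model in the spirit of \cite{AS,BSRG}.

\begin{definition}
A method for the unconstrained problem is a \emph{span method} if all parties start from the zero vector and
the following hold. The server forms only blockwise linear combinations of the vectors it has received.
Whenever a subspace $V=V_x\times V_y$ with $F_i(V)\subseteq V$ contains all vectors held by agent $i$, every
vector that this agent computes before receiving its next message lies in $V$. The output is a vector held by
one of the parties.
\end{definition}

This allows any number of local gradient steps, exact local proximal steps, and any number of vectors per
message. It covers FedGDA-GT, and both options of FedAGT with exact or extragradient local solvers.

\begin{theorem}\label{thm:lower}
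Let $m\ge2$ and
$\Delta:=\max\{\sqrt{\delta_x/\mu_x},\sqrt{\delta_y/\mu_y},\delta_{xy}/\sqrt{\mu_x\mu_y}\}\ge1$. For every
$R$ there is a quadratic instance satisfying Assumptions \ref{as:cc} and \ref{as:sim} on which the output $z$
of any span method with at most $R$ rounds obeys
\[
\Gap(z)\ge(1+\Delta)^{-2}e^{-4(R+2)/\Delta}\Gap(0)>0 .
\]
In particular, relative accuracy $\epsilon\le(1+\Delta)^{-4}$ requires
$R\ge\frac{\chi}{32}\ln(1/\epsilon)-2$ in the worst case.
\end{theorem}

\section{Conclusion}

We determined the round complexity of strongly-convex-strongly-concave federated minimax learning under
blockwise similarity, up to an absolute constant, for span methods at small $\epsilon$ when $\Delta\ge1$.
Heterogeneous curvature costs a square root and heterogeneous coupling costs a first power, whether or not the
coupling is bilinear. The exact order is attained with $\mathcal O(m)$ vectors per message. We do not know
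whether the factor $\log^{3/2}(2\chi)$ can be removed when messages contain $\mathcal O(1)$ vectors.

\appendix

\section{Proof of Proposition \ref{prop:track}}

All points in Algorithm \ref{alg:track} at which a function is evaluated are convex combinations of points of
$\Z$. Fix $z\in\Z$ and denote the left side of the claim by $E(\mathbf u)$. Consider one iteration, mark
updated quantities by $+$, and put $U=\avg_j\|z_j-\zeta\|^2$.

\emph{The tracked term.} The matrix $(\pi_{ij})$ is doubly stochastic. Let $r_{ij}=q^{(i)}-q_j$. Then
$\sum_j\pi_{ij}r_{ij}=0$ for every $i$, and hence $\sum_jb_j=0$. Since $r_{ij}=s(q_i-q)-(q_j-q)$, its gradient
is $2\alpha$-Lipschitz. Put
\[
v_i=\bar u+sw_i=\sum_j\pi_{ij}u_j,\qquad p_{ij}=(1-\tau)v_i+\tau z_j=p_i+\tau(z_j-\zeta).
\]
Then $v_i^+=\sum_j\pi_{ij}p_{ij}$, and
\begin{align*}
q^{(i)}(v_i^+)&\overset{(a)}{\le}\sum_j\pi_{ij}\big[q_j(p_{ij})+r_{ij}(p_{ij})\big]\\
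&\overset{(b)}{\le}\sum_j\pi_{ij}\big[(1-\tau)q_j(v_i)+\tau q_j(z_j)+r_{ij}(p_i)
+\tau\ip{\nabla r_{ij}(p_i)}{z_j-\zeta}+\alpha\tau^2\|z_j-\zeta\|^2\big],
\end{align*}
where (a) is convexity of $q^{(i)}$, and (b) is convexity of $q_j$ together with smoothness of $r_{ij}$. The
terms $\pi_{ij}r_{ij}(p_i)$ sum to zero. Averaging over $i$ gives
\[
H_s[q](\mathbf u^+)\le(1-\tau)H_s[q](\mathbf u)+\tau\avg_j\big[q_j(z_j)+\ip{b_j}{z_j-\zeta}\big]+\alpha\tau^2U .
\]
As $\sum_jb_j=0$, we may replace $\zeta$ by $z$ in the inner product. Convexity of $q_j$ then yields
\begin{equation}\label{eq:A1}
H_s[q](\mathbf u^+)-q(z)\le(1-\tau)\big(H_s[q](\mathbf u)-q(z)\big)
+\tau\avg_j\ip{\nabla q_j(z_j)+b_j}{z_j-z}+\alpha\tau^2U .
\end{equation}

\emph{The other terms.} We have $w_j^+=(1-\tau)w_j+\tau(z_j-\bar z)$, where $\bar z=\avg_jz_j$. Since
$\sum_jw_j=0$ and $\avg_j\|z_j-\bar z\|^2\le U$,
\begin{equation}\label{eq:A2}
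W(\mathbf u^+)\le(1-\tau)W(\mathbf u)+2\tau(1-\tau)\avg_j\ip{w_j}{z_j-z}+\tau^2U .
\end{equation}
Also $\Psi_j(u_j^+,z)\le(1-\tau)\Psi_j(u_j,z)+\tau\ip{M_j(z_j)}{z_j-z}$. Together with \eqref{eq:A1} and
\eqref{eq:A2}, this gives
\begin{equation}\label{eq:A3}
E(\mathbf u^+)\le(1-\tau)E(\mathbf u)+\tau\avg_j\ip{T_j(z_j)}{z_j-z}+(\alpha+A)\tau^2U .
\end{equation}

\emph{The local step.} By \eqref{eq:local},
\begin{align*}
2\gamma\ip{T_j(z_j)}{z_j-z}&\le2\ip{\zeta-(z_j-e_j)}{z_j-z}\\
&=\|\zeta-z\|^2-\|z_j-e_j-z\|^2+\|e_j\|^2-\|z_j-\zeta\|^2\\
&\le\|\zeta-z\|^2-\|z_j-e_j-z\|^2-\tfrac12\|z_j-\zeta\|^2 .
\end{align*}
Nonexpansiveness of the projection and Jensen's inequality give
$\|\zeta^+-z\|^2\le\avg_j\|z_j-e_j-z\|^2$. Moreover $4(\alpha+A)\tau\gamma=k/(k+1)\le1$, so the resulting term
$-\tau U/(4\gamma)$ absorbs the last term of \eqref{eq:A3}. Let $E_k$ and $\zeta^k$ be the values after iteration
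$k$. Multiplying \eqref{eq:A3} by $k(k+1)$, we obtain
\[
k(k+1)E_k\le(k-1)kE_{k-1}+8(\alpha+A)\big(\|\zeta^{k-1}-z\|^2-\|\zeta^k-z\|^2\big).
\]
Summing over $k=1,\dots,N$ proves the proposition. \qed

\section{Convergence analysis of FedAGT}

\subsection{Proof of Lemma \ref{lem:basic}}

Antisymmetry and the convexity statements in (i) follow from the definition of $\Phi_i$. The inequality is the
difference of
\[
f_i(u_x,z_y)\le f_i(u)+\ip{\nabla_yf_i(u)}{z_y-u_y}\quad\text{and}\quad
f_i(z_x,u_y)\ge f_i(u)+\ip{\nabla_xf_i(u)}{z_x-u_x}.
\]
With antisymmetry, it also shows that $F_i$ is monotone.

The gradient in (ii) equals $\big(\nabla_x(f_i-f)(u_x,z_y),\,-\nabla_y(f_i-f)(z_x,u_y)\big)$. Apply Assumption
\ref{as:sim} to each block, noting that rescaling turns its constants into $\delta_x/\mu_x$, $\delta_y/\mu_y$
and $c$.

For (iii), the $1$-strongly convex function $\Phi(\cdot,z^*)$ has minimum value $0$ on $\Z$, attained at $z^*$.
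Hence $\Gap(u)\ge\Phi(u,z^*)\ge\frac12\|u-z^*\|^2$. Strong concavity of $\Phi(u,\cdot)$ gives
$\Gap(u)\ge\Phi(u,z)+\frac12\|z-\br(u)\|^2$ for all $z\in\Z$. Take $z=z^*$ and $z=u$. \qed

\subsection{Proof of Lemma \ref{lem:disagree}}

Write $X=\avg_i(\psi-\psi_i)(u_i)$ and $Q=H_s[\psi](\mathbf u)+H_1[\psi](\mathbf u)$. For $0\le r\le t\le1$,
the point
\[
z_i(t,r)=z^\circ+t(\bar u-z^\circ)+rw_i=(1-t)z^\circ+(t-r)\bar u+ru_i
\]
lies in $\Z$. On this triangle of parameters, define
\begin{gather*}
G(t,r)=\avg_i\psi_i(z_i(t,r)),\qquad P(t,r)=\avg_i\psi(z_i(t,r)),\\
\beta(t)=\avg_i\ip{\nabla(\psi-\psi_i)\big(z^\circ+t(\bar u-z^\circ)\big)}{w_i}.
\end{gather*}
Both $G$ and $P$ are nonnegative and convex. The point $z_i(t,0)$ does not depend on $i$, so $P(t,0)=G(t,0)$.
Expanding $\psi-\psi_i$ at this point gives
\begin{equation}\label{eq:B1}
|P(t,r)-G(t,r)-r\beta(t)|\le\tfrac a2r^2W .
\end{equation}
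In particular,
\begin{equation}\label{eq:B2}
X=P(1,1)-G(1,1)\le\beta(1)+\tfrac a2W .
\end{equation}

\emph{Option I.} By $G\ge0$ and \eqref{eq:B1},
\[
Q\ge H_{1/2}[\psi](\mathbf u)=\tfrac12(P+G)(1,\tfrac12)\ge\tfrac12(P-G)(1,\tfrac12)
\ge\tfrac14\beta(1)-\tfrac a{16}W .
\]
With \eqref{eq:B2} we get $X\le4Q+\frac34aW$, which implies the claim for $\rho=8$.

\emph{Option II.} Now $Q=G(1,0)+G(1,1)$. Given $t\in(0,1)$, let $r=t/(1+t)$ and $t'=2r$. Then
\[
(t',r)=(1-r)\,(t,t)+r\,(1,0),\qquad (1-r)t=r .
\]
Since $G(0,0)=0$, convexity gives $G(t,t)\le tG(1,1)$. Therefore
\begin{align*}
r\beta(t')-\tfrac a2r^2W\overset{(a)}{\le}P(t',r)&\overset{(b)}{\le}(1-r)P(t,t)+rP(1,0)\\
&\overset{(c)}{\le}r\big[G(1,1)+\beta(t)+\tfrac a2tW\big]+rG(1,0),
\end{align*}
where (a) uses \eqref{eq:B1} and $G\ge0$, (b) uses convexity of $P$, and (c) uses \eqref{eq:B1} at $(t,t)$.
Dividing by $r$,
\begin{equation}\label{eq:B3}
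\beta(t')\le\beta(t)+Q+aW .
\end{equation}
The map $t\mapsto t'$ sends $t_j=2^j/(1+2^j)$ to $t_{j+1}$. Applying \eqref{eq:B3} for $j=-J,\dots,J-1$ gives
$\beta(t_J)\le\beta(t_{-J})+2J(Q+aW)$.

It remains to treat the two ends. We have $\beta(0)=0$, $t_{-J}\le2^{-J}$ and $1-t_J\le2^{-J}$. The function
$\beta$ is Lipschitz with constant $a\|\bar u-z^\circ\|\sqrt W$. This is at most $a\sqrt{2QW}$, because
$Q\ge\psi(\bar u)\ge\frac12\|\bar u-z^\circ\|^2$. Hence \eqref{eq:B2} gives
\begin{align*}
X&\le2J(Q+aW)+2^{1-J}a\sqrt{2QW}+\tfrac a2W\\
&\le(2J+1)Q+\big((2J+\tfrac12)a+2\cdot4^{-J}a^2\big)W .
\end{align*}
The choice of $J$ ensures $4^{-J}a^2\le a+c^2$. The claim follows with $\rho=4J+4$. \qed

\subsection{A technical lemma}

The following analysis of the first phase is the argument of \cite{LOZ}, with Algorithm \ref{alg:track} as the
subproblem solver.

\begin{lemma}\label{lem:base}
Fix an outer iteration and let $\Gamma=\Gap(z^t)$. There exist $z^\circ\in\Z$ and a vector $\xi$ such that
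\[
\ip{\nabla g(z^\circ)-\xi}{z-z^\circ}\ge0\ \ \forall z\in\Z,\qquad
8\rho\|\xi\|^2\le\frac\Gamma8,\qquad \rho a\|\theta^S-z^\circ\|^2\le\frac\Gamma8 .
\]
\end{lemma}

\begin{proof}
Let $\theta_*^l$ minimize $g^l$ over $\Z$, where $g^0=g$. Then $\theta_*^0=\br(z^t)$, so
$R_0:=\|\theta^0-\theta^0_*\|$ satisfies $R_0^2\le2\Gamma$ by Lemma \ref{lem:basic}(iii). Adding the inequalities
$g^l(\theta_*^l)\le g^l(\theta_*^{l-1})$ and $g^{l-1}(\theta_*^{l-1})\le g^{l-1}(\theta_*^l)$ shows that
\[
\|\theta_*^l-\theta^{l-1}\|\le\|\theta_*^{l-1}-\theta^{l-1}\| .
\]
The function $g^l$ is $\sigma_l$-strongly convex, and $g_i^l-g^l=g_i-g$ has an $a$-Lipschitz gradient.
Proposition \ref{prop:track} with $\Psi_j=0$ gives
\[
\frac{\sigma_l}{2}\|\theta^l-\theta_*^l\|^2\le g^l(\theta^l)-g^l(\theta_*^l)
\le\frac{8a}{N_l^2}\|\theta_*^l-\theta^{l-1}\|^2 ,
\]
so $\|\theta^l-\theta_*^l\|\le\frac18\|\theta_*^l-\theta^{l-1}\|$. By induction,
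\[
\|\theta_*^l-\theta^{l-1}\|\le8^{1-l}R_0,\qquad\|\theta^l-\theta_*^l\|\le8^{-l}R_0,\qquad
\|\theta^l-\theta^{l-1}\|\le\tfrac98\,8^{1-l}R_0 .
\]
Take $z^\circ=\theta_*^S$ and $\xi=\sum_{l=1}^S\sigma_l(\theta^{l-1}-z^\circ)$. The first claim is the
optimality condition for $\theta^S_*$. The third follows from $64^S\ge16\rho a$. Finally,
$\|z^\circ-\theta^{l-1}\|\le\frac98\sum_{n=l}^S8^{1-n}R_0\le\frac97\,8^{1-l}R_0$, and thus
\[
\|\xi\|\le\frac97\cdot\frac{R_0}{12\rho}\sum_{l\ge1}2^{1-l}\le\frac{R_0}{4\rho}.
\]
Hence $8\rho\|\xi\|^2\le\Gamma/\rho\le\Gamma/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix an outer iteration and a point $z\in\Z$. Let $\Gamma=\Gap(z^t)$, $D=\|z-z^t\|$ and $d_i=g_i-g$. We omit the
argument $\mathbf u$, which is the output of the second phase.

\emph{Step 1: the guarantee of the second phase.} By Lemma \ref{lem:basic}, Proposition \ref{prop:track} applies
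with $q_i=\rho g_i$, $\alpha=\rho a$ and
\[
\Psi_i(u,z)=\Phi_i(u,z)+\rho\big(g_i(u)-g_i(z)\big)-\lambda\ip{h_i}{u-z}.
\]
We have $\sum_ih_i=0$, $g(z)=-\Phi(z^t,z)$ and $8(\rho a+A)/N^2\le\frac1{32}$. Therefore
\begin{equation}\label{eq:C1}
\avg_i\Phi_i(u_i,z)+2\rho\Phi(z^t,z)+\rho H_s[g]+\rho H_1[g]-\lambda\avg_i\ip{h_i}{w_i}+AW\le\frac{D^2}{32}.
\end{equation}

\emph{Step 2: from local to global payoffs.} Let $\eta_i=(\Phi_i-\Phi)(\cdot,z)-d_i$. Since
$d_i=(\Phi_i-\Phi)(\cdot,z^t)$, Lemma \ref{lem:basic}(ii) gives $\|\nabla\eta_i\|\le cD$ on $\Z$. As
$\avg_i\eta_i(\bar u)=0$, we get $\avg_i\eta_i(u_i)\ge-cD\sqrt W$. By convexity of $\Phi(\cdot,z)$,
\begin{equation}\label{eq:C2}
\avg_i\Phi_i(u_i,z)\ge\Phi(\bar u,z)+\avg_id_i(u_i)-cD\sqrt W .
\end{equation}

\emph{Step 3: removing affine parts.} Take $z^\circ$ and $\xi$ from Lemma \ref{lem:base}. Put
$h_i^\circ=\nabla d_i(z^\circ)$ and
\[
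\ell(v)=g(z^\circ)+\ip{\xi}{v-z^\circ},\qquad
\psi_i(v)=g_i(v)-g_i(z^\circ)-\ip{\xi+h_i^\circ}{v-z^\circ}.
\]
Convexity of $g_i$ gives $\psi_i(v)\ge\ip{\nabla g(z^\circ)-\xi}{v-z^\circ}\ge0$ on $\Z$. In the same way, strong
convexity of $g$ gives $\psi(v)\ge\frac12\|v-z^\circ\|^2$. Also $\psi_i(z^\circ)=0$ and
$\nabla(\psi_i-\psi)=\nabla d_i-h_i^\circ$. So the $\psi_i$ satisfy the hypotheses of Lemma \ref{lem:disagree}.
Let
\[
X=\avg_i(\psi-\psi_i)(u_i),\qquad Q=H_s[\psi]+H_1[\psi],\qquad B=\avg_i\ip{h_i^\circ}{w_i}.
\]
We have $g_i=\psi_i+\ell+d_i(z^\circ)+\ip{h_i^\circ}{\cdot-z^\circ}$, and the quantities $d_i(z^\circ)$,
$h_i^\circ$ and $w_i$ average to zero. Hence
\[
H_s[g]=H_s[\psi]+\ell(\bar u)+s^2B,\qquad H_1[g]=H_1[\psi]+\ell(\bar u)+B,\qquad \avg_id_i(u_i)=B-X .
\]
Insert these identities and \eqref{eq:C2} into \eqref{eq:C1}. The total coefficient of $B$ is
$1+\rho+\rho s^2=\lambda$, so
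\begin{equation}\label{eq:C3}
\begin{aligned}
&\Phi(\bar u,z)+2\rho\Phi(z^t,z)+\rho Q+AW\\
&\qquad\le\frac{D^2}{32}+X+cD\sqrt W+\lambda\avg_i\ip{h_i-h_i^\circ}{w_i}-2\rho\ell(\bar u).
\end{aligned}
\end{equation}

\emph{Step 4: the four error terms.} Lemma \ref{lem:disagree} and Young's inequality give
\[
X\le\frac\rho2Q+(\rho a+2c^2)W,\qquad cD\sqrt W\le\frac{D^2}{32}+8c^2W .
\]
Next, $\|h_i-h_i^\circ\|\le a\|\theta^S-z^\circ\|$ and $\lambda\le2\rho$. By Lemma \ref{lem:base},
\[
\lambda\avg_i\ip{h_i-h_i^\circ}{w_i}\le2\rho a\|\theta^S-z^\circ\|\sqrt W\le\frac\Gamma8+\rho aW .
\]
For the last term, $-g(z^\circ)=\Phi(z^t,z^\circ)\le\Gamma$. Nonnegativity of the $\psi_i$ and Jensen's
inequality give $Q\ge(1-s)\psi(\bar u)\ge\frac14\|\bar u-z^\circ\|^2$. Thus
\[
-2\rho\ell(\bar u)\le2\rho\Gamma+8\rho\|\xi\|^2+\frac\rho8\|\bar u-z^\circ\|^2
\le2\rho\Gamma+\frac\Gamma8+\frac\rho2Q .
\]
In these four bounds, the coefficients of $Q$ add up to $\rho$ and those of $W$ add up to $2\rho a+10c^2=A$. So
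\eqref{eq:C3} and convexity of $\Phi(\cdot,z)$ yield
\[
(1+2\rho)\Phi(z^{t+1},z)\le\Phi(\bar u,z)+2\rho\Phi(z^t,z)\le\Big(2\rho+\frac14\Big)\Gamma+\frac{D^2}{16}
\qquad\forall z\in\Z .
\]

\emph{Step 5: contraction.} Choose $z=\br(z^{t+1})$ and let $\Gamma^+=\Gap(z^{t+1})$. By Lemma
\ref{lem:basic}(iii), $D^2\le2\|z-z^*\|^2+2\|z^t-z^*\|^2\le4\Gamma^++4\Gamma$. Hence
\[
\Big(2\rho+\frac34\Big)\Gamma^+\le\Big(2\rho+\frac12\Big)\Gamma,
\qquad\text{that is,}\qquad \Gamma^+\le\Big(1-\frac1{8\rho+3}\Big)\Gamma .
\]
The bound on the distance is Lemma \ref{lem:basic}(iii), written in the original variables.

\emph{Step 6: counting rounds.} An outer iteration uses $2\sum_lN_l+1+2N$ rounds. Since
$\sum_lN_l\le S+64\sqrt{12\rho a}$ and $N\le1+16\sqrt{3\rho a+10c^2}$, this is $\mathcal O(\sqrt{\rho a}+c)$. It
suffices to take $T=\lceil(8\rho+3)\ln(1/\epsilon)\rceil$. Substituting the two values of $\rho$, and noting that
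$J\le\lceil\log_2(1+\sqrt a)\rceil$, gives (I) and (II). \qed

\subsection{Proof of Proposition \ref{prop:local}}

Consider one local task. The operator $\mathcal T(v)=\gamma T_j(v)+v-\zeta$ is $1$-strongly monotone. Let
$\Lambda\ge1$ be a Lipschitz constant for it, let $z^\sharp$ solve \eqref{eq:local} with zero residual, and put
$d=\|\zeta-z^\sharp\|$. The extragradient step \cite{Korpelevich} is
$v'=\Proj(v-\eta\mathcal T(v))$, $v^+=\Proj(v-\eta\mathcal T(v'))$. It obeys the standard inequality
\[
\|v^+-z^\sharp\|^2\le\|v-z^\sharp\|^2-2\eta\ip{\mathcal T(v')}{v'-z^\sharp}-(1-\eta^2\Lambda^2)\|v'-v\|^2 .
\]
Take $\eta=1/(2\Lambda)$. Since $\ip{\mathcal T(v')}{v'-z^\sharp}\ge\|v'-z^\sharp\|^2$, the squared distance to
$z^\sharp$ is multiplied by at most $1-1/(4\Lambda)$. After $K=\lceil8\Lambda\ln(14\Lambda)\rceil$ steps from
$\zeta$, we have a point $v$ with $\|v-z^\sharp\|\le d/(14\Lambda)$. Set
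\[
z_j=\Proj\big(v-\mathcal T(v)/\Lambda\big),\qquad e_j=\mathcal T(z_j)-\mathcal T(v)+\Lambda(v-z_j).
\]
The first condition in \eqref{eq:local} is the optimality condition of this projection. The map $v\mapsto z_j$
is $2$-Lipschitz and fixes $z^\sharp$, so $\|z_j-z^\sharp\|\le2\|v-z^\sharp\|$. Thus
$\|e_j\|\le6\Lambda\|v-z^\sharp\|\le\frac37d$ and $\|z_j-\zeta\|\ge\frac67d$, which gives the second condition.

Each $\nabla g_j$ is $\kappa$-Lipschitz. In the second phase we may take $\Lambda=1+\gamma(1+2\rho)\kappa$, and
the stepsizes $\gamma$ sum to $\mathcal O(1)$. In stage $l$ of the first phase we may take
$\Lambda=1+\gamma(\kappa+2\sigma_l)$. Here $\sigma_l\le a$, because $4^{S-1}\le(16\rho a)^{1/3}$, so the stepsizes
sum to $\mathcal O(1/\sigma_l)$. The sum of all the $\Lambda$ in one outer iteration is therefore
\[
\mathcal O\Big(N+\rho\kappa+\sum_l(N_l+\kappa/\sigma_l)\Big)=\mathcal O(\rho\kappa).
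\]
As $\rho=\mathcal O(\log(2\kappa))$, an outer iteration costs $\mathcal O(\rho\kappa\log(2\kappa))$ steps.
Multiplying by $T$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

We work in the rescaled variables. Fix an odd $n\ge R+3$. We use scalar coordinates $t_1,\dots,t_n$ and functions
$\phi_k$ that link $t_k$ to $t_{k+1}$, for $1\le k<n$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of the $\phi_k$
over odd and even $k$, respectively. Split the agents into two groups containing fractions
$\omega_1,\omega_2\in[\frac13,\frac23]$ of them. An agent in group $j$ holds $f^0+\Sigma_j/\omega_j$, where
\[
f^0=\tfrac12\|x\|^2-\tfrac12\|y\|^2-t_1+\tfrac\nu2t_n^2 .
\]
Then $f=f^0+\Sigma_1+\Sigma_2$. In group $j$ we have $f_i-f=(\omega_j^{-1}-1)\Sigma_j-\Sigma_{3-j}$, with
$0\le\omega_j^{-1}-1\le2$.

\emph{Case $\Delta^2=\delta_x/\mu_x$.} Let $x=(t_1,\dots,t_n)$, $y\in\mathbb R$, $b=\Delta^2/4$ and
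$\phi_k=\frac b2(t_k-t_{k+1})^2$. The Hessians of $\Sigma_1$ and $\Sigma_2$ lie between $0$ and $2bI$. So the
Hessian of $f_i-f$ has only an $xx$-block, of norm at most $4b=\Delta^2$. Define $r\in(0,1)$ by
$r^{-1/2}-r^{1/2}=b^{-1/2}$, and put $\nu=b(1-r)=\sqrt{br}$. For $1<k<n$, stationarity reads
$t_k+b(2t_k-t_{k-1}-t_{k+1})=0$. The case $\Delta^2=\delta_y/\mu_y$ follows by exchanging the players and negating
the objectives.

\emph{Case $\Delta=c$.} Let $x=(t_1,t_3,\dots,t_n)$, $y=(t_2,t_4,\dots,t_{n-1})$, $b=\Delta/3$ and
$\phi_k=(-1)^{k+1}b\,t_kt_{k+1}$. Each $\Sigma_j$ is bilinear with norm $b$, so $f_i-f$ is bilinear with norm at
most $3b=\Delta$. Define $r\in(0,1)$ by $r^{-1}-r=1/b$, and put $\nu=br$. For $1<k<n$, stationarity reads
$t_k+b(t_{k+1}-t_{k-1})=0$.

In both cases Assumptions \ref{as:cc} and \ref{as:sim} hold. Substitution into the stationarity equations,
including those for $k=1$ and $k=n$, shows that the saddle point has $t_k^*=r^{k-1}/(1+\nu)$. We have
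$\nu\le\Delta$, and $\sinh v\ge v$ for $v\ge0$ gives $\ln(1/r)\le2/\Delta$. Since $\max_yf(0,y)=0$,
$f(x,0)\ge-\frac12$ and $z^*\ne0$, we also have $0<\Gap(0)\le\frac12$.

Let $V_k$ be the subspace spanned by the coordinates $t_1,\dots,t_k$. If agent $i$ does not hold $\phi_k$, then
$F_i(V_k)\subseteq V_k$. No agent holds both $\phi_k$ and $\phi_{k+1}$. So if all vectors in the system lie in
$V_k$, they all lie in $V_{k+1}$ after one phase of local computation. They start in $V_1$, and $R$ rounds allow at
most $R+1$ such phases. The output $z$ therefore lies in $V_{R+2}$, and Lemma \ref{lem:basic}(iii) gives
\[
\Gap(z)\ge\tfrac12(t^*_{R+3})^2\ge(1+\Delta)^{-2}e^{-4(R+2)/\Delta}\Gap(0).
\]
If $\Gap(z)\le\epsilon\Gap(0)$ with $\epsilon\le(1+\Delta)^{-4}$, then $R+2\ge\frac\Delta8\ln(1/\epsilon)$. The last
claim follows from $\chi\le4\Delta$. \qed

\end{document}
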